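\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[numbers,compress]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lsb}{lsb}

\title{Rank of the Circular--Dyadic Convolution Error\\ by Even--Odd Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A filter of length $N=2^m$ can be applied by circular or by dyadic convolution, and the difference between the two is a linear error operator. The null-space theorem of Fauber and Moradzadeh states that this operator annihilates a fixed subspace of dimension $m+1$ and, for a generic filter, nothing else. We prove the theorem by one short induction. Separating even from odd samples turns the operator into a $2\times2$ block matrix, from which both the null vectors and the rank can be read. The induction replaces the orbit computation and the bitwise case analysis of the original argument, and it closes a gap in that argument's lower bound on the rank. The same block matrix also supplies explicit filters of maximal rank, such as $[1,2,4,\ldots,2^{N-1}]^\top$.
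\end{abstract}

\section{Introduction}
\label{sec:intro}

The discrete Fourier transform computes \emph{circular} convolution, in which indices are subtracted modulo $N$. The Hadamard transform computes \emph{dyadic} convolution, in which they are combined by XOR~\cite{gulamhusein1973}. For some purposes, such as compressed matrix multiplication, either will do~\cite{andersson2026}. When a given filter is to be applied, however, the two produce different outputs.

Fauber and Moradzadeh~\cite{fauber2026} asked on which inputs the outputs agree. Their central structural result~\cite[Theorem~6]{fauber2026} has two halves. For every filter of length $N=2^m$, the outputs agree on an explicit subspace of dimension $m+1$. For a generic filter they agree only there, so that the error operator has rank $N-m-1$.

We obtain both halves from one block decomposition. First (\emph{null vectors}): the blocks acting on the even samples are error operators of half the length, and the blocks acting on the odd samples annihilate constants. Each doubling of the length therefore adds a null vector. Second (\emph{rank}): if the filter vanishes at even positions, only two blocks survive. One is an error operator of half the length, and the other specializes to a cyclic first difference. Each doubling therefore adds $N/2-1$ to the generic rank. Sections~\ref{sec:blocks} and~\ref{sec:null-space} contain the whole proof. Section~\ref{sec:extreme} and the appendices give supplements on which it does not depend.

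\section{Related Work}
\label{sec:related}

\paragraph{The orbit argument.}
The theorem and its null vectors are due to~\cite{fauber2026}, whose argument is the only earlier one we know. It verifies the null vectors by matching multisets of indices (Appendix~B there). For the rank (Appendix~C there), it passes to the field of rational functions in the filter entries and introduces the group generated by the permutations $j\mapsto n\oplus((n-j)\bmod N)$. It then finds the orbits of this group by an invariance proof in three cases and a separate transitivity proof. We use none of these steps. We do share the standard closing observation that a nonzero minor is nonzero generically.

\paragraph{Common and generic null spaces.}
Step~1 of~\cite[Appendix~C]{fauber2026} deduces from
\[
    \sum_k u[k]\,\bigl(g[(n-k)\bmod N]-g[n\oplus k]\bigr)=0
\]
that every difference in parentheses is zero, because the filter entries $u[k]$ are algebraically independent. But the $g[j]$ are themselves polynomials in $u$, so coefficients cannot be compared in this way. The step is valid for vectors that do not depend on $u$, and it thus identifies the null space \emph{common} to all filters. In general this does not determine the generic rank. For example, the cross-product maps $w\mapsto u\times w$ on $\R^3$ have no common null vector except $0$, yet all of them are singular. Our proof supplies the missing lower bound by producing a filter of the required rank.

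\paragraph{Even--odd decompositions.}
Splitting a signal by the parity of its indices is the idea behind the radix-two FFT~\cite{cooley1965}. The resulting block form of a circulant matrix is a standard polyphase, or pseudocirculant, representation~\cite{vaidyanathan1988,teixeira2005}, and the block form of a dyadic matrix is equally classical. Recursive relations between dyadic and ordinary autocorrelation appear in Robinson~\cite{robinson1972}. We claim no novelty for the block forms. Our contribution is the induction that extracts the rank from their difference.

\section{Preliminaries}
\label{sec:prelim}

Signals are real, have length $N=2^m$, and are indexed by $0,\ldots,N-1$. We allow all $m\geq0$, so that inductions can start at length one. We write $\one$ for the all-ones signal, $\mathbf{b}_0$ for the unit impulse at index $0$, and $\bS$ for the cyclic shift, $(\bS x)[i]=x[i-1]$, with indices read modulo the length of $x$. The sizes of these objects are determined by context.

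\subsection{Convolution Matrices}

For a filter $u\in\R^N$, the circular matrix, the dyadic matrix and the \emph{error operator} are:
\begin{equation}
    (\bC^u)_{n,k}\triangleq u[(n-k)\bmod N],\qquad
    (\bH^u)_{n,k}\triangleq u[n\oplus k],\qquad
    \bE^u\triangleq\bC^u-\bH^u,
\end{equation}
where $\oplus$ is bitwise XOR. Note that $\bC^{\mathbf{b}_0}=\bH^{\mathbf{b}_0}=\bI$. Each row of $\bC^u$ and of $\bH^u$ is a rearrangement of $u$, so:
\begin{equation}
    \label{eq:row-sums}
    \bC^u\one=\bH^u\one=\Bigl(\sum_k u[k]\Bigr)\one .
\end{equation}

\subsection{Generic Filters}
\label{sec:generic}

A property holds for \emph{generic} $u$ if it holds outside the zero set of some nonzero polynomial in $u$. Such a zero set is algebraic and has measure zero. Two generic properties hold simultaneously for generic $u$, as one sees by multiplying the polynomials. If a matrix depends linearly on $u$ and has rank at least $r$ for \emph{one} $u$, then it has rank at least $r$ for generic $u$, because one of its $r\times r$ minors is a nonzero polynomial.

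\section{Results}
\label{sec:results}

For $j\geq1$, let $\lsb(j)$ be the exponent of the largest power of $2$ dividing $j$. For $0\leq p<m$, let $\mathbf{f}_p\in\R^N$ be the indicator of $\{1\le j<N:\lsb(j)=p\}$. The \emph{universal zero-error subspace} of~\cite{fauber2026} is:
\begin{equation}
    V_m\triangleq\mathrm{span}\{\mathbf{b}_0,\mathbf{f}_0,\ldots,\mathbf{f}_{m-1}\}.
\end{equation}
These $m+1$ vectors have disjoint nonempty supports, so they are linearly independent and $\dim V_m=m+1$.

\subsection{Block Structure of the Error Operator}
\label{sec:blocks}

Let $m\geq1$. List the even indices before the odd ones, and write $u=(a,c)$ when $u[2i]=a[i]$ and $u[2i+1]=c[i]$ for $0\leq i<N/2$. Since $\mathbf{f}_0=(0,\one)$ and $\lsb(2j)=\lsb(j)+1$:
\begin{equation}
    \label{eq:V-rec}
    V_m=\{(x,\lambda\one)\;:\;x\in V_{m-1},\ \lambda\in\R\}.
\end{equation}
For $\alpha,\beta\in\{0,1\}$ we have:
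\[
    (2i+\alpha)-(2j+\beta)=2(i-j)+(\alpha-\beta),\qquad
    (2i+\alpha)\oplus(2j+\beta)=2(i\oplus j)+(\alpha\oplus\beta).
\]
When $(\alpha,\beta)=(0,1)$, the first expression equals $2(i-1-j)+1$, which introduces a shift. Hence:
\[
    \bC^{(a,c)}=\begin{pmatrix}\bC^a&\bS\bC^c\\ \bC^c&\bC^a\end{pmatrix},\qquad
    \bH^{(a,c)}=\begin{pmatrix}\bH^a&\bH^c\\ \bH^c&\bH^a\end{pmatrix}.
\]
Subtracting gives the identity on which the proof rests:
\begin{equation}
    \label{eq:block}
    \bE^{(a,c)}=\begin{pmatrix}\bE^a&\bB^c\\ \bE^c&\bE^a\end{pmatrix},
    \qquad \bB^c\triangleq\bS\bC^c-\bH^c .
\end{equation}

\subsection{Null Space and Generic Rank}
\label{sec:null-space}

We can now prove~\cite[Theorem~6]{fauber2026}.

\begin{theorem}[Null space and generic rank]\label{thm:main}
Let $N=2^m$.
\begin{itemize}
\item[(i)] Every $u\in\R^N$ satisfies $V_m\subseteq\ker\bE^u$. Hence $\dim\ker\bE^u\geq m+1$ and $\rank\bE^u\leq N-m-1$.
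\item[(ii)] Generic $u\in\R^N$ satisfies $\rank\bE^u=N-m-1$ and $\ker\bE^u=V_m$.
\end{itemize}
\end{theorem}

\noindent\textit{Proof.} We use induction on $m$. For $m=0$ we have $\bE^u=0$ and $V_0=\R$, so both parts hold. Let $m\geq1$.

\smallskip
\noindent\textit{(i) Null vectors.} In equation~\eqref{eq:block}, the two left blocks annihilate $V_{m-1}$ by induction. The two right blocks annihilate $\one$, by equation~\eqref{eq:row-sums} and $\bS\one=\one$. By equation~\eqref{eq:V-rec}, $\bE^{(a,c)}$ therefore annihilates $V_m$.

\smallskip
\noindent\textit{(ii) Rank.} By induction, $\rank\bE^c=N/2-m$ for generic $c\in\R^{N/2}$. The matrix $\bB^{\mathbf{b}_0}=\bS-\bI$ has rank $N/2-1$, since its null vectors are exactly the constant signals. Hence $\rank\bB^c\geq N/2-1$ for generic $c$. Choose one $c$ with both properties and set $a=0$. Then:
\[
    \rank\bE^{(0,c)}
    =\rank\begin{pmatrix}0&\bB^c\\ \bE^c&0\end{pmatrix}
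    =\rank\bE^c+\rank\bB^c
    \;\geq\; N-m-1 .
\]
As this bound holds for one filter, it holds for generic $u\in\R^N$ (Section~\ref{sec:generic}). For such $u$, part~(i) forces $\rank\bE^u=N-m-1$ and $\ker\bE^u=V_m$. $\square$

\subsection{Filters of Minimal and Maximal Rank}
\label{sec:extreme}

Theorem~\ref{thm:main} also identifies the filters that cause no error. This recovers~\cite[Theorem~9]{fauber2026}, on the \emph{alignment scalar} $Q(u)\triangleq\langle\bC^u,\bH^u\rangle_F$, which is the other theorem proved there by means of orbits.

\begin{corollary}[Error-free filters and alignment]\label{cor:alignment}
We have $\bE^u=0$ if and only if $u\in V_m$. Moreover $|Q(u)|\leq N\|u\|_2^2$ for all $u$, and $Q(u)=N\|u\|_2^2$ if and only if $u\in V_m$.
\end{corollary}

\noindent\textit{Proof.} Both convolutions are commutative, so $\bE^uv=\bE^vu$. Thus $\bE^u=0$ exactly when $u\in\bigcap_v\ker\bE^v$, and this intersection is $V_m$ by Theorem~\ref{thm:main}. The claims about $Q$ follow from $\|\bC^u\pm\bH^u\|_F^2=2N\|u\|_2^2\pm2Q(u)$. $\square$

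\medskip
\noindent At the opposite extreme, the generic rank is attained by filters that can be written down at every length.

\begin{theorem}[Exponential filters]\label{thm:exponential}
Let $u[j]=t^j$ for $0\leq j<N$, where $t\in\R\setminus\{0,1,-1\}$. Then $\ker\bE^u=V_m$.
\end{theorem}

\noindent\textit{Proof.} The proof, which again uses equation~\eqref{eq:block}, is in Appendix~\ref{app:exponential}. $\square$

\medskip
\noindent\textbf{Remark (The excluded ratios).} For $m\geq2$, none of the three excluded values can be admitted. They give the filters $\mathbf{b}_0$, $\one$ and $\one-2\mathbf{f}_0$, which lie in $V_m$ and so have $\bE^u=0$.

\section{Discussion}

\paragraph{Origin of the logarithmic dimension.}
On the lowest bit, subtraction and XOR differ only by the borrow in $0-1$. That borrow is the single shift $\bS$ in equation~\eqref{eq:block}. The block containing it generically annihilates only the constants, so each of the $m$ halvings contributes one null vector. The last remaining sample contributes one more.

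\paragraph{Scope of the argument.}
Theorem~\ref{thm:main} needs only the row sums~\eqref{eq:row-sums}, the block form~\eqref{eq:block} and the null space of $\bS-\bI$. The proof therefore applies over any infinite field, with ``generic'' meaning outside the zero set of a nonzero polynomial. It does not describe the full set of exceptional filters. The theorems of~\cite{fauber2026} on zero-error positions and expected error do not involve the rank, and Appendix~\ref{app:matching} rederives them briefly for completeness.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:exponential} (Exponential Filters)}
\label{app:exponential}

\noindent\textit{Proof.} By Theorem~\ref{thm:main}(i), it suffices to show $\ker\bE^u\subseteq V_m$. We use induction on $m$, for all admissible $t$ at once. The case $m=0$ is trivial. For $m\geq1$, put $q=t^2$, so that $q>0$ and $q\neq1$. Then $u=(a,ta)$, where $a[i]=q^i$. Let $s=\sum_i a[i]$, and suppose $\bE^u(x,y)=0$.

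\smallskip
\noindent\textit{Step 1: The odd part is constant.} Equation~\eqref{eq:block} gives:
\begin{equation}
    \label{eq:system}
    \bE^ax+t\,\bB^ay=0,\qquad t\,\bE^ax+\bE^ay=0 .
\end{equation}
Eliminating $x$ yields $(\bE^a-q\bB^a)y=0$. Since $a-q\bS a=(1-q^{N/2})\mathbf{b}_0=(1-q)s\,\mathbf{b}_0$ and $\bS\bC^a=\bC^{\bS a}$:
\[
    \bE^a-q\bB^a=\bC^{a-q\bS a}-(1-q)\bH^a=(1-q)(s\bI-\bH^a).
\]
Thus $y=s^{-1}\bH^ay$. This expresses each entry of $y$ as an average of all the entries, with strictly positive weights. Considering a largest entry shows that $y$ is constant.

\smallskip
\noindent\textit{Step 2: The even part lies in $V_{m-1}$.} Now $\bB^ay=0$, so equation~\eqref{eq:system} gives $\bE^ax=0$. The induction hypothesis, with ratio $q$, gives $x\in V_{m-1}$. Hence $(x,y)\in V_m$ by equation~\eqref{eq:V-rec}. $\square$

\section{Zero-Error Positions and Expected Error}
\label{app:matching}

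This appendix recovers Theorems~1, 4 and~7 and Corollary~2 of~\cite{fauber2026}. The counting of matching pairs and its use for the expectation follow that paper. Let $m\geq2$, and call $(n,k)$ \emph{matching} if $(n-k)\bmod N=n\oplus k$. Equivalently, $(\bE^u)_{n,k}=0$ for all $u$.

\smallskip
\noindent\textit{Matching pairs.} Write $n_r,k_r$ for the binary digits of $n,k$. The following well-known identity~\cite[Chapter~2]{warren2013} is checked one digit at a time:
\[
    (n\oplus k)-(n-k)=\sum_{r=0}^{m-1}2^{r+1}(1-n_r)k_r .
\]
The right side is divisible by $N$ exactly when its terms with $r\leq m-2$ vanish. Hence $(n,k)$ is matching if and only if $k_r\leq n_r$ for all $r\leq m-2$. Row $n$ therefore contains $2^{1+n_0+\cdots+n_{m-2}}$ matching pairs. There are $4\cdot3^{m-1}$ in all, with four choices for the top pair of digits and three for each other pair.

\smallskip
\noindent\textit{Zero-error positions.} By this criterion, row $n$ vanishes for all $u$ exactly when $n\in\{N/2-1,N-1\}$, and column $k$ does so exactly when $k\in\{0,N/2\}$. In particular $\bE^u\neq0$ for some $u$. No permutation matrix $\mathbf{P}$ can satisfy $\bC^u=\mathbf{P}\bH^u$ for all $u$, because $u=\mathbf{b}_0$ would force $\mathbf{P}=\bI$.

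\smallskip
\noindent\textit{Expected error.} Let all entries of $u$ and $v$ be independent with mean zero, those of $u$ with variance $\sigma_u^2$ and those of $v$ with variance $\sigma_v^2$. An entry of $\bE^u$ is zero at a matching pair and has second moment $2\sigma_u^2$ at any other pair. Therefore:
\[
    \mathbb{E}\bigl[\|\bE^uv\|_2^2\bigr]
    =\sigma_v^2\,\mathbb{E}\bigl[\|\bE^u\|_F^2\bigr]
    =2\sigma_u^2\sigma_v^2\bigl(N^2-4\cdot3^{m-1}\bigr). \qquad\square
\]

\end{document}
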